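\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\tilde{\mathsf{d}}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof for Unbiased Estimation\\[3pt] with Underdamped Langevin Dynamics}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ruzayqat, Chada and Jasra proposed an estimator of stationary expectations of the underdamped Langevin dynamics, built from coupled Euler schemes with a random step-size. Their main result states that it is unbiased and has finite variance, and their proof relies on a martingale analysis by Heng, Jasra, Law and Tarakanov. We give a self-contained proof of about one page. The variance is controlled by one pathwise inequality and one application of H\"older's inequality. The argument uses only part of the assumptions of the original proof. It also improves the $\mathbb{L}^2$ rate of the level increments from $\min\{\beta_1,\beta_2/2\}$ to $\beta_2$, where $\beta_1$ is the order of the bias and $\beta_2$ is the order of the coupling between levels.

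\medskip
\noindent\textbf{Key words}: unbiased estimation, underdamped Langevin dynamics, coupled Markov chains, randomized multilevel Monte Carlo

\noindent\textbf{AMS subject classifications}: 60J22, 65C05, 65C40
\end{abstract}

\section{Introduction}

Let $\pi$ be a probability measure whose density can be evaluated up to a constant factor, and suppose that an expectation $\pi(\varphi)$ is required. A common approach is to simulate a time-discretization of the underdamped Langevin dynamics that leaves $\pi$ invariant. The resulting estimate is biased for two reasons: the simulation is stopped after finitely many steps, and the step-size is positive.

Each bias can be removed on its own. For the first, Glynn and Rhee \cite{glynn} and Jacob, O'Leary and Atchad\'e \cite{jacob} run two copies of a chain, one a step ahead of the other, until they meet. For the second, McLeish \cite{mcl} and Rhee and Glynn \cite{rhee} draw the level of discretization at random. Heng, Jasra, Law and Tarakanov \cite{hjlt} combined these ideas by coupling four chains, two on each of two consecutive levels; a related construction for conditional particle filters appears in \cite{hhj}. Ruzayqat, Chada and Jasra \cite{rcj} designed such a coupling for the underdamped Langevin dynamics. Later work \cite{clpw} avoids the four chains, but does so by changing the estimator.

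The main result of \cite{rcj}, Proposition 3.1 there, says that the four-chain estimator is unbiased with finite variance. The difficulty is to show that the estimators on consecutive levels are close in $\mathbb{L}^2$, although they are sums of different random lengths. In \cite[Theorem 2.1]{hjlt} this is done on a compact space. The estimators are decomposed into martingales and remainders, their means are found by optional sampling, and the second moments of the pieces are bounded using moments of the distance between the levels at each time. The proof in \cite{rcj} takes over that argument and replaces compactness by a Lyapunov estimate. We know of no shorter proof in the literature.

\subsection{Contributions}

We bound the difference between the levels path by path. Let $T$ be the length of the simulation, and let $S$ be the first time that the four chains leave a set on which the two levels are within distance of order $h$. Counting terms shows that the two estimators differ by at most
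$$
C\,T^2\Big(h+\frac{1}{S+1}\Big).
$$
The assumptions give $\PP(S=n)\le Ch^p$ for some $p>2$ and all $n$. Hence $1/(S+1)$ has $\mathbb{L}^p$ norm of order $h$, and H\"older's inequality finishes the estimate. No martingale, Lyapunov function, rate of ergodicity or regularity of the kernels is needed. The state space is arbitrary, so the argument also proves \cite[Theorem 2.1]{hjlt}.

This pathwise bound is our contribution, and the rest of the proof is standard. The telescoping identity for the mean is from \cite{glynn,jacob}, and its justification for bounded $\varphi$ by domination with the meeting time can be found in \cite[Section 2.1]{aj}. H\"older's inequality is used against the meeting time in the single-level analyses \cite{jls,jacob,midd}. The randomization over levels is that of \cite{mcl,rhee}. The hypothesis that the levels rarely separate is from \cite{hjlt}, and sets of the same kind are used in \cite{hhj}.

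\subsection{Outline}

Section \ref{sec:approach} recalls the estimator. Section \ref{sec:theory} gives the assumptions, compares them with those of \cite{rcj}, and states the result. Section \ref{sec:conc} concludes. The whole proof is in Appendix \ref{app:proof}. Appendix \ref{app:printed}, which the proof does not use, deals with a slip in the numbering of the assumptions in \cite{rcj}.

\section{Approach}\label{sec:approach}

We fix notation, describe the dynamics, and then isolate the two properties of the method of \cite{rcj} that we need.

\subsection{Notations}

Let $(\mathsf{U},\mathcal{U})$ be a measurable space and $\dd$ a metric on $\mathsf{U}$. We write $\mathrm{BL}(\mathsf{U})$ for the bounded measurable functions $\varphi:\mathsf{U}\to\mathbb{R}$ that are Lipschitz for $\dd$, and $\|\varphi\|$ for the supremum norm. For a probability measure $\mu$ and a Markov kernel $K$, $\mu(\varphi)$ is the integral of $\varphi$, $K(\varphi)(u)=\int\varphi(u')K(u,du')$, and $\mu K^n$ is the law after $n$ steps started from $\mu$. For a random variable $Y$ we put $\|Y\|_r=\E[|Y|^r]^{1/r}$. Levels are integers $l\ge l_*$, where $l_*\ge0$ is fixed, and $\Delta_l=2^{-l}$.

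\subsection{Framework}

On $\mathsf{U}=\mathbb{R}^{2d}$, the underdamped Langevin dynamics with drift $b$ and parameters $\kappa,\sigma>0$ is
$$
dX_t=V_t\,dt,\qquad dV_t=\big(b(X_t)-\kappa V_t\big)\,dt+\sigma\,dB_t,
$$
where $B$ is a Brownian motion. Its invariant probability measure is $\pi$. At level $l$, the scheme of \cite{rcj} moves from $(x,v)$ to
\begin{equation}\label{eq:euler}
x'=x+\Delta_l v+\sigma_l\Gamma,\qquad v'=v+\Delta_l\big(b(x)-\kappa v\big)+\sigma W,
\end{equation}
where $\Gamma,W$ are independent $\mathcal{N}(0,\Delta_lI_d)$ vectors and $\sigma_l\downarrow0$. The kernel $K_l$ consists of $2^l$ such moves, and $\pi_l$ is its invariant probability measure.

The form \eqref{eq:euler} plays no role in our proof. Except in Lemma \ref{lem:uniform}, the $K_l$ may be any Markov kernels on any space $\mathsf{U}$.

\subsection{Method}

A \emph{pair at level $s$} is a process $(U_{n,s},\tilde U_{n,s})_{n\ge0}$ whose two coordinates are Markov chains with kernel $K_s$, the first being one step ahead. That is, for some initial law $\nu_s$,
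\begin{equation}\label{eq:lag}
U_{n,s}\sim\nu_sK_s^{n+1},\qquad \tilde U_{n,s}\sim\nu_sK_s^{n},\qquad n\ge0.
\end{equation}
The two chains stay together once they have met:
\begin{equation}\label{eq:faith}
U_{n,s}=\tilde U_{n,s}\quad\text{for all } n\ge\tau_s:=\inf\{j\ge1:U_{j,s}=\tilde U_{j,s}\}.
\end{equation}
For a fixed integer $k\ge0$, the pair yields the estimator
\begin{equation}\label{eq:single}
Y_s=\varphi(U_{k,s})+\sum_{n=k+1}^{\tau_s-1}\big\{\varphi(U_{n,s})-\varphi(\tilde U_{n,s})\big\},
\end{equation}
where an empty sum is zero.

\emph{Run $l_*$} simulates one pair at level $l_*$ and returns $\xi_{l_*}=Y_{l_*}$. For $l>l_*$, \emph{run $l$} simulates two pairs jointly,
$$
Z_{n}=\big((U_{n,l},\tilde U_{n,l}),(U_{n,l-1},\tilde U_{n,l-1})\big),\qquad n\ge0,
$$
and returns $\xi_l=Y_l-Y_{l-1}$. In \cite{rcj} the four chains share their Gaussian increments, except that the last move of a transition is sometimes drawn from a reflection maximal coupling so that the pairs can meet. That construction satisfies \eqref{eq:lag} and \eqref{eq:faith} by design, and our proof uses nothing else about it.

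Finally, let $\PP_L$ be a positive probability mass function on the levels, and draw $L\sim\PP_L$ independently of the runs. The estimator of $\pi(\varphi)$ is
\begin{equation}\label{eq:est}
\widehat{\pi(\varphi)}_{k}=\frac{\xi_L}{\PP_L(L)}.
\end{equation}

\section{Theoretical Properties}\label{sec:theory}

We list the three conditions that the proof uses, check that they follow from the assumptions of \cite{rcj}, and state the result.

\subsection{Assumptions}

\begin{itemize}
\item[(\textbf{H1})] For every $\varphi\in\mathrm{BL}(\mathsf{U})$ we have $\lim_{n}K_l^n(\varphi)(u)=\pi_l(\varphi)$ for all $l$ and $u$, and $\lim_l\pi_l(\varphi)=\pi(\varphi)$.

\item[(\textbf{H2})] For each $r\in[1,\infty)$, the meeting times are bounded in $\mathbb{L}^r$, uniformly over the runs.

\item[(\textbf{H3})] There are $C,\epsilon,\beta_2\in(0,\infty)$ and measurable sets $\mathsf{B}_l\subseteq\mathsf{U}^4$, $l>l_*$, such that every $((u,\tilde u),(w,\tilde w))\in\mathsf{B}_l$ satisfies
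$$
\max\{\dd(u,w),\dd(\tilde u,\tilde w)\}\le C\Delta_l^{\beta_2},
$$
and such that in run $l$, for all $n\ge1$,
$$
\PP(Z_0\notin\mathsf{B}_l)\le C\Delta_l^{\beta_2(2+\epsilon)},\qquad
\PP(Z_{n-1}\in\mathsf{B}_l,\ Z_n\notin\mathsf{B}_l)\le C\Delta_l^{\beta_2(2+\epsilon)}.
$$
\end{itemize}

\subsection{Discussion of Assumptions}\label{sec:disc}

Five assumptions, (A1)--(A5), are made in \cite[Section 3.1]{rcj}. They imply (H1)--(H3), for the same metric $\dd$, as follows.
\begin{itemize}
\item For bounded $\varphi$, (A1)2 gives $|K_l^n(\varphi)(u)-\pi_l(\varphi)|\le C\|\varphi\|\mathscr{V}(u)\rho^n$, with $\rho<1$ and $\mathscr{V}$ finite. Also (A4)1 gives $|\pi_l(\varphi)-\pi(\varphi)|\le C\|\varphi\|\Delta_l^{\beta_1}$, with $\beta_1>0$. Condition (H1) keeps these two limits and discards the rates.

\item (A2) bounds the probability that a meeting time exceeds $n$ by $C\rho^n$. Part 1 concerns the base run. Part 2 concerns the other runs, conditionally on $Z_0=z$ and uniformly in $l$ and $z$; as in \cite[Section 3.3]{rcj}, it applies to both pairs of a run. Integrating over $Z_0$ and summing the tails gives (H2).

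\item (A5)1 is the special case of (H3) in which $\mathsf{B}_l$ consists of the quadruples whose pairwise distances are all at most $C\Delta_l^{\beta_2}$.
\end{itemize}
We do not use the drift condition (A1)1, the Lipschitz bound (A3) on $K_l$, the comparison (A4)2 of $K_l$ with $K_{l-1}$, or the integrability condition (A5)2 on $\dd$.

The printed statement of \cite[Proposition 3.1]{rcj} refers to (A1)--(A4) only. This is a slip in numbering. The lemma in the appendix of \cite{rcj} attributes $\beta_2$ and $\epsilon$ to (A4), although they are defined in (A5), and its proof uses both parts of (A5). The theorem on which it rests, \cite[Theorem 2.1]{hjlt}, assumes (A5) explicitly. We therefore take (A1)--(A5) as the hypotheses of the result. Appendix \ref{app:printed} treats the literal reading, which is false for general kernels and holds vacuously for the Langevin kernels considered in \cite{rcj}.

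\subsection{Main Result and Implications}

By Section \ref{sec:disc}, the following contains the main result of \cite{rcj}.

\begin{prop}\label{prop:main}
Assume (H1)--(H3), and let $\PP_L(l)\propto\Delta_l^{\omega}$ with $0<\omega<2\beta_2$. Then, for every $k\ge0$ and every $\varphi\in\mathrm{BL}(\mathsf{U})$, the estimator \eqref{eq:est} has mean $\pi(\varphi)$ and finite variance. Moreover, there is a $C<\infty$ such that
\begin{equation}\label{eq:rate}
\E[\xi_l^2]\le C\Delta_l^{2\beta_2}\qquad\text{for all } l\ge l_*.
\end{equation}
\end{prop}

\begin{rem}
The time-averaged estimator of \cite{rcj}, with window $k\le m$, equals $(m-k+1)^{-1}\sum_{j=k}^m\widehat{\pi(\varphi)}_j$, all terms being computed from the same run. Since $\PP_L$ does not depend on $j$, it too is unbiased with finite variance.
\end{rem}

Suppose, as in \cite{rcj}, that one transition of run $l$ costs at most $C\Delta_l^{-1}$. By (H2), the moment of order $\gamma>0$ of the total cost is at most a constant times $\sum_l\Delta_l^{\omega-\gamma}$, which is finite for $\gamma<\omega$. The cost is thus always finite almost surely. If $\beta_2>1/2$, any $\omega\in(1,2\beta_2)$ makes both the variance and the expected cost finite. The bound in \cite{rcj} has $\min\{\beta_1,\beta_2/2\}$ in place of $\beta_2$ in \eqref{eq:rate}, so it needs $\beta_1>1/2$ and $\beta_2>1$ for the same conclusion.

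The exponent in \eqref{eq:rate} is the best possible under (H1)--(H3). Indeed, on $\mathsf{U}=\mathbb{R}$ let $\nu_l$ and $K_l(u,\cdot)$ be the point mass at $\Delta_l^{\beta_2}$, let $\pi$ be the point mass at $0$, and take $\varphi(u)=\min\{|u|,1\}$. Then $|\xi_l|=(2^{\beta_2}-1)\Delta_l^{\beta_2}$ for $l>l_*$.

\section{Conclusion}\label{sec:conc}

The estimator of \cite{rcj} is unbiased with finite variance as soon as the marginal laws converge, the pairs meet quickly, and the two levels rarely separate. The last two properties combine through a single pathwise inequality. The resulting bound \eqref{eq:holder} involves only one moment of the meeting times, of order $4+8/\epsilon$, under the initial law that is actually used. If that moment grows polynomially in $l$, then \eqref{eq:rate} gains a polynomial factor, and the same $\PP_L$ still gives an unbiased estimator with finite variance. In view of Lemma \ref{lem:uniform}, a condition of this type is the natural one to check for a given drift. Such a verification is a separate problem, which we have not addressed.

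\appendix

\section{Proof}\label{app:proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Below, $C$ denotes finite constants that may depend on $\varphi$ and $k$, but not on $l$ or $n$. In a given run, let $T$ be the maximum of $k+1$ and the meeting times of that run. By (H2), each moment of $T$ is bounded uniformly in $l$.

\medskip
\noindent\emph{Step 1: the mean at one level.} For a pair of the run, at level $s$, and for $N\ge k$, put
$$
Y_s^N=\varphi(U_{k,s})+\sum_{n=k+1}^{N}\big\{\varphi(U_{n,s})-\varphi(\tilde U_{n,s})\big\}.
$$
By \eqref{eq:faith}, the terms with $n\ge\tau_s$ vanish. Hence $Y_s^N=Y_s$ for $N\ge T-1$, and $|Y_s^N|\le2\|\varphi\|T$ for all $N$. In particular $Y_s\in\mathbb{L}^2$, which gives \eqref{eq:rate} for $l=l_*$. By \eqref{eq:lag}, the expectations telescope to $\E[Y_s^N]=\nu_sK_s^{N+1}(\varphi)$. Letting $N\to\infty$, with (H1) and dominated convergence on both sides, we get
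\begin{equation}\label{eq:mean}
\E[Y_s]=\pi_s(\varphi).
\end{equation}

\medskip
\noindent\emph{Step 2: the size of an increment.} Let $l>l_*$, $h=\Delta_l^{\beta_2}$ and $p=2+\epsilon$. Let $S=\inf\{n\ge0:Z_n\notin\mathsf{B}_l\}$, with $1/(S+1)=0$ if $S=\infty$. The increment $\xi_l=Y_l^{T-1}-Y_{l-1}^{T-1}$ is a signed sum of fewer than $2T$ differences of the form
$$
\varphi(U_{n,l})-\varphi(U_{n,l-1})\qquad\text{or}\qquad\varphi(\tilde U_{n,l})-\varphi(\tilde U_{n,l-1}),\qquad n<T.
$$
If $n<S$, then $Z_n\in\mathsf{B}_l$, and such a difference has modulus at most $Ch$ because $\varphi$ is Lipschitz. If $n\ge S$, then $S+1\le T$, and the modulus is at most $2\|\varphi\|\le2\|\varphi\|\,T/(S+1)$. Therefore
\begin{equation}\label{eq:path}
|\xi_l|\le C\,T^2\Big(h+\frac1{S+1}\Big).
\end{equation}
The event $\{S=0\}$ is $\{Z_0\notin\mathsf{B}_l\}$, and for $n\ge1$ the event $\{S=n\}$ is contained in $\{Z_{n-1}\in\mathsf{B}_l,\,Z_n\notin\mathsf{B}_l\}$. So (H3) gives $\PP(S=n)\le Ch^p$ for all $n\ge0$, and
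$$
\E\big[(S+1)^{-p}\big]\le Ch^p\sum_{n\ge0}(n+1)^{-p}\le Ch^p.
$$
Since $p>2$, there is a finite $q$ with $1/p+1/q=1/2$. H\"older's inequality applied to \eqref{eq:path} yields
\begin{equation}\label{eq:holder}
\|\xi_l\|_2\le C\,\|T^2\|_q\,\Big\|h+\frac1{S+1}\Big\|_p\le C\,\|T^2\|_q\,h.
\end{equation}
As $\|T^2\|_q\le C$, this proves \eqref{eq:rate}.

\medskip
\noindent\emph{Step 3: the random level.} Conditioning on $L$ and using \eqref{eq:rate},
$$
\E\Big[\big(\widehat{\pi(\varphi)}_k\big)^2\Big]=\sum_{l\ge l_*}\frac{\E[\xi_l^2]}{\PP_L(l)}\le C\sum_{l\ge l_*}\Delta_l^{2\beta_2-\omega}<\infty.
$$
In particular the estimator is integrable, so its mean may also be computed by conditioning on $L$. By \eqref{eq:mean} and (H1),
\[
\E\big[\widehat{\pi(\varphi)}_k\big]=\sum_{l\ge l_*}\E[\xi_l]=\pi_{l_*}(\varphi)+\sum_{l>l_*}\big\{\pi_l(\varphi)-\pi_{l-1}(\varphi)\big\}=\pi(\varphi).\qedhere
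\]
\end{proof}

\section{The Printed Assumptions}\label{app:printed}

We consider what becomes of \cite[Proposition 3.1]{rcj} if (A5) is really left out.

For general kernels the statement is then false. Take $\mathsf{U}=\{0,1\}$ with the discrete metric, and let $\pi$, $\nu_l$ and $K_l(u,\cdot)$ all be uniform. Let the two chains of each pair coincide from time $1$ onwards, and let the two pairs of a run be independent. The kernels depend on neither $l$ nor $u$, and every meeting time equals $1$, so (A1)--(A4) hold with $\mathscr{V}\equiv1$. For $\varphi(u)=u$ and $l>l_*$ we have $\xi_l=U_{k,l}-U_{k,l-1}$ and $\E[\xi_l^2]=1/2$. The second moment $\sum_l\E[\xi_l^2]/\PP_L(l)$ is therefore infinite for every $\PP_L$.

For the Langevin kernels, suppose that for some $c\ge0$
\begin{equation}\label{eq:growth}
\langle x,b(x)\rangle\le c\,(1+|x|^2),\qquad x\in\mathbb{R}^d.
\end{equation}
This covers the setting of \cite{rcj}. The conditions of \cite{dems}, which are invoked there for the existence of $\pi_l$, make $b$ Lipschitz, and the three numerical examples of \cite{rcj} also satisfy \eqref{eq:growth}.

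\begin{lem}\label{lem:uniform}
Assume \eqref{eq:growth}, and let $l>l_*$ satisfy $\kappa\Delta_l+c\Delta_l^2\le1/2$. Then run $l$ of \cite{rcj} has $\sup_z\PP(\tau_l>n\mid Z_0=z)=1$ for every $n\ge1$.
\end{lem}

\begin{proof}
Eliminating $v$ from \eqref{eq:euler} gives
$$
(1-\kappa\Delta_l)x-\Delta_l^2b(x)=(1-\kappa\Delta_l)(x'-\sigma_l\Gamma)-\Delta_l(v'-\sigma W)=:y.
$$
By \eqref{eq:growth}, $\langle x,y\rangle\ge(|x|^2-1)/2$, so $|x|\le1+2|y|$. Also $v=(x'-x-\sigma_l\Gamma)/\Delta_l$. Thus, for fixed noise, $|(x',v')|\to\infty$ as $|(x,v)|\to\infty$, and the same holds for a composition of $n2^l$ moves. By dominated convergence, $K_l^n(u,A)\to0$ as $|u|\to\infty$, for every ball $A$.

Let $z$ have level-$l$ coordinates $(u,0)$. Given $Z_0=z$, the variables $U_{n,l}$ and $\tilde U_{n,l}$ have laws $K_l^n(u,\cdot)$ and $K_l^n(0,\cdot)$, and they agree on $\{\tau_l\le n\}$. Hence
$$
\PP(\tau_l>n\mid Z_0=z)\ge K_l^n(0,A)-K_l^n(u,A).
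$$
Let $|u|\to\infty$, and then let $A$ increase to $\mathbb{R}^{2d}$.
\end{proof}

Under \eqref{eq:growth}, then, the uniformity in $z$ demanded by (A2)2 cannot hold, and the statement with (A1)--(A4) alone is true vacuously. This is why (H2) is stated without conditioning on $Z_0$. Proposition \ref{prop:main} and its proof require no uniformity in the starting point.

\begin{thebibliography}{99}

\bibitem{aj}
{\sc Atchad\'e}, Y. F. \& {\sc Jacob}, P. E.~(2024). Unbiased Markov chain Monte Carlo: what, why, and how. arXiv:2406.06851.

\bibitem{clpw}
{\sc Chada}, N. K., {\sc Leimkuhler}, B., {\sc Paulin}, D. \& {\sc Whalley}, P. A.~(2023). Unbiased kinetic Langevin Monte Carlo with inexact gradients. arXiv:2311.05025.

\bibitem{dems}
{\sc Durmus}, A., {\sc Enfroy}, A., {\sc Moulines}, \'E. \& {\sc Stoltz}, G.~(2021). Uniform minorization condition and convergence bounds for discretizations of kinetic Langevin dynamics. arXiv:2107.14542.

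\bibitem{glynn}
{\sc Glynn}, P. W. \& {\sc Rhee}, C. H.~(2014). Exact estimation for Markov chain equilibrium expectations. \emph{J. Appl. Probab.}, {\bf 51A}, 377--389.

\bibitem{hhj}
{\sc Heng}, J., {\sc Houssineau}, J. \& {\sc Jasra}, A.~(2021). On unbiased score estimation for partially observed diffusions. arXiv:2105.04912.

\bibitem{hjlt}
{\sc Heng}, J., {\sc Jasra}, A., {\sc Law}, K. J. H. \& {\sc Tarakanov}, A.~(2023). On unbiased estimation for discretized models. \emph{SIAM/ASA J. Uncertain. Quantif.}, {\bf 11}. arXiv:2102.12230.

\bibitem{jls}
{\sc Jacob}, P. E., {\sc Lindsten}, F. \& {\sc Sch\"on}, T. B.~(2020). Smoothing with couplings of conditional particle filters. \emph{J. Amer. Statist. Assoc.}, {\bf 115}. arXiv:1701.02002.

\bibitem{jacob}
{\sc Jacob}, P. E., {\sc O'Leary}, J. \& {\sc Atchad\'e}, Y. F.~(2020). Unbiased Markov chain Monte Carlo methods with couplings. \emph{J. R. Statist. Soc. Ser. B}, {\bf 82}, 543--600.

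\bibitem{mcl}
{\sc McLeish}, D.~(2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Meth. Appl.}, {\bf 17}, 301--315.

\bibitem{midd}
{\sc Middleton}, L., {\sc Deligiannidis}, G., {\sc Doucet}, A. \& {\sc Jacob}, P. E.~(2020). Unbiased Markov chain Monte Carlo for intractable target distributions. \emph{Electron. J. Stat.}, {\bf 14}. arXiv:1807.08691.

\bibitem{rhee}
{\sc Rhee}, C. H. \& {\sc Glynn}, P. W.~(2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, {\bf 63}, 1026--1043.

\bibitem{rcj}
{\sc Ruzayqat}, H., {\sc Chada}, N. K. \& {\sc Jasra}, A.~(2022). Unbiased estimation using underdamped Langevin dynamics. arXiv:2206.07202. Our numbering of its statements follows the arXiv version.

\end{thebibliography}

\end{document}
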